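# ON DEPTH-WEIGHTED MEANS THAT CONVERGE TO THE DEEPEST POINT

Claude

*Autonomous unpublished manuscript*

Give each point of $\mathbb R^d$ the weight $e^{-\beta\Omega}$, where $\Omega$ is its half-space or projection outlyingness in the sample, and let $\beta$ grow with the sample size $n$. We study the resulting mean as an estimator of the Tukey or projection median, for fixed $d\ge2$ and positive smooth densities with polynomially decaying derivatives. For slowly growing $\beta$ it is asymptotically normal about its population value, uniformly in the distribution and without symmetry. With a bias correction and a larger $\beta$ it is asymptotically normal about the median itself, both under half-space symmetry and under a nondegeneracy condition for asymmetric distributions. One confidence ellipsoid is valid in both cases. Suppose that a nondegenerate median is determined by at most $d$ directions, as happens arbitrarily close to the normal model when $d\ge3$. We show that the local minimax rate over densities with $s\ge2$ derivatives is then $n^{-s/(2s+1)}$. Bias-corrected depth-weighted means attain this rate, and the sample median does not.

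**1. Introduction.** A depth function leads to two kinds of location estimators. The first is the point of maximal depth, such as the median of Tukey (1975) or the projection median of Tyler (1994) and Zuo (2003). The second is an average with weights that increase with depth, such as the estimator of Stahel (1981) and Donoho (1982).

Zuo, Cui and He (2004) gave conditions for the second kind to be asymptotically normal when the weight function is fixed. Fixed trimming is treated by Zuo (2006), Massé (2009) and Cholaquidis, Fraiman, Moreno and Perera (2025). For the first kind, Nolan (1999), Bai and He (1999), Massé (2002) and Zuo (2003) obtained $\sqrt n$ limit laws, in general non-Gaussian, under symmetry or under conditions that make the depth fall off linearly from its maximum. Finite-sample bounds at elliptical models are given by Minsker and Shen (2024).

Zuo, Cui and He observed that the deepest point is the limit of weighted means as the weight concentrates. They set this case aside and argued that averaging is more efficient. Without symmetry, however, a mean with fixed weights estimates a different parameter. To compare averaging with maximizing one must let the weights concentrate, and we do so here. It turns out that the Gaussian limit survives, that it yields confidence regions for the median without symmetry, and that averaging can improve the rate of convergence to the best possible one.

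Several ideas come from other settings. Means with exponential weights are the Laplace-type estimators of Chernozhukov and Hong (2003). Jun, Pinkse and Wan (2015) showed that they can accelerate the cube root $M$-estimators of Kim and Pollard (1990), as smoothing does in Horowitz (1992). A minimax rate of the same form appears in Horowitz (1993), and our bias correction is the extrapolation used by Schucany and Sommers (1977). Those theories do not cover depth, which is an extremum over all directions and is not differentiable at the median, even in the population. Our main tool is a bound on the averaged error of linearizing this extremum. It needs no assumption on the extremal directions.

Section 2 gives the general representation and treats symmetric distributions. Section 3 deals with inference and optimal rates without symmetry. Section 4 lists what remains open, and the Appendix contains the proofs.

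**2. Asymptotics of concentrating weights.** Fix $d\ge2$ and let $S$ be the unit sphere. Let $X_1,\dots,X_n$ be a sample from $F$, with empirical distribution $F_n$. Write $F_u$ and $p_u$ for the distribution function and density of $u'X$. The outlyingness of $x$ is $\Omega(x,F)=\sup_{u\in S}g(x,u,F)$, where

$$g(x,u,F)=P_F(u'X<u'x)-\tfrac12\qquad\text{or}\qquad g(x,u,F)=\frac{u'x-\mu(F_u)}{\sigma(F_u)},$$

and $(\mu,\sigma)=(\mathrm{Med},\mathrm{MAD})$. The first choice gives the half-space depth $HD=\frac12-\Omega$, and the second gives the projection depth $PD=1/(1+\Omega)$. Results apply to both unless one is named. The *median* $\theta=\theta(F)$ minimizes $\Omega(\cdot,F)$.

Let $W_\beta(x,F)=e^{-\beta\Omega(x,F)}$. For the half-space depth, set $W_\beta=0$ where $HD<1/(2d+2)$. Define

$$L_\beta(F)=\frac{\int xW_\beta(x,F)\,dx}{\int W_\beta(x,F)\,dx}=\int x\,\pi_\beta(dx).\tag{2.1}$$

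This functional is affine equivariant. If $L_\beta(F_n)$ is undefined, which has probability tending to 0 below, we use the sample mean. To reduce bias, fix $m\ge1$ and put

$$T_\beta=\sum_{i=1}^m w_iL_{i\beta},\qquad\text{where }\sum_i w_i=1\text{ and }\sum_i w_ii^{-r}=0\text{ for }1\le r<m.\tag{2.2}$$

Thus $T_\beta=L_\beta$ for $m=1$, and $T_\beta=2L_{2\beta}-L_\beta$ for $m=2$.

2.1. *Uniform asymptotic normality.* Fix $\kappa>0$. For an integer $s$ and $f\in C^s(\mathbb R^d)$ let

$$\|f\|_{(s)}=\max_{0\le j\le s}\ \sup_y\,(1+|y|)^{d+\kappa+j}|D^jf(y)|.$$

A density is *$s$-smooth* if it is positive and $\|f\|_{(s)}<\infty$. Given $M$ and a positive continuous function $f_{\min}$, let $\mathcal F_s$ be the class of densities with $\|f\|_{(s)}\le M$ and $f\ge f_{\min}$. Finite mixtures of normal and Student densities, including the Cauchy, are $s$-smooth for all $s$ when $\kappa$ is small. We assume:

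(A1) $F$ has a density $f\in\mathcal F_2$;

(A2) $\beta=\beta_n$ satisfies $\beta/\log n\to\infty$ and $\beta/\sqrt n\to0$.

The influence function of $g(x,u,\cdot)$ has the form

$$\psi(y;x,u)=\sum_l a_l(x,u)\big[I\{u'y\le t_l(x,u)\}-F_u(t_l(x,u))\big].$$

For the half-space depth there is one term, with $a_0=1$ and $t_0=u'x$. For the projection depth there are three, with $t_0=\mu$, $t_\pm=\mu\pm\sigma$, $p_l=p_u(t_l)$ and

$$a_\pm=\pm\frac{g}{\sigma(p_++p_-)},\qquad a_0=\frac{1/\sigma-a_+p_+-a_-p_-}{p_0}.$$

We shall see that the median is unique, and that $g(x,\cdot,F)$ has a unique maximizer $u(x)$ for almost every $x$. Put

$$K_\beta(y)=-\beta\int(x-L_\beta(F))\,\psi(y;x,u(x))\,\pi_\beta(dx),$$

$$K^*_\beta=\sum_iw_iK_{i\beta},\qquad\Sigma_\beta=\operatorname{Cov}K^*_\beta(X),\qquad r_\beta=\frac1\beta+\int|x-\theta|\,\pi_\beta(dx).$$

THEOREM 2.1. *Under* (A1) *and* (A2), *the following hold uniformly over $\mathcal F_2$.*

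1. *We have $r_\beta=O((\log\beta/\beta)^{1/2})$ and*
$$L_\beta(F_n)-L_\beta(F)=\frac1n\sum_{i=1}^nK_\beta(X_i)+O_p\Big(r_\beta\big(\beta^2\log n/n\big)^{2/3}\Big).$$
2. *If also $\beta=O(n^{1/5}/\log^2n)$, then*
$$\sqrt n\,\Sigma_\beta^{-1/2}\big(T_\beta(F_n)-T_\beta(F)\big)\xrightarrow{d}N(0,I).$$

The idea of the proof is that linearization fails at $x$ only if two distant directions nearly maximize $g(x,\cdot,F)$. In that case $\Omega$ has a large second difference at $x$. Summation by parts shows that second differences are small on average under $\pi_\beta$.

2.2. *Symmetric distributions.* Call $F$ *half-space symmetric* if $F_u(u'\theta)=\frac12$ for all $u$, that is, if $\Omega(\theta,F)=0$.

THEOREM 2.2. *Assume* (A1), (A2) *and $\beta=o(\sqrt n/\log^2n)$. Suppose that $F$ is centrally symmetric, or that it is half-space symmetric and $\beta/n^{1/4}\to\infty$. Then $\Sigma_\beta$ and $\Sigma_\beta^{-1}$ are bounded for large $n$, and*

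$$\sqrt n\,\Sigma_\beta^{-1/2}(T_\beta(F_n)-\theta)\xrightarrow{d}N(0,I).\tag{2.3}$$

*If $F$ is spherically symmetric about 0, then $\Sigma_\beta\to d\gamma_d^2\,I/(4p_u(0)^2)$, where $\gamma_d$ is the mean absolute value of one coordinate of a uniform point on $S$.*

At the normal model the efficiency is therefore $2/(\pi d\gamma_d^2)$. This is 0.785, 0.849 and 0.951 for $d=2$, 3 and 10.

REMARK 2.1. In the spherical case the known limit of the sample median is the minimizer, when unique, of $t\mapsto\sup_u(u't-G(u))$. Here $G$ is the isotropic Gaussian limit of the scaled directional medians. Write $G(u)=u'Z+G_0(u)$, where $u'Z$ is the first spherical harmonic of $G$. By isotropy $Z$ and $G_0$ are independent, so the minimizer is $Z$ plus an independent term. The limit in Theorem 2.2 is $Z$ alone.

REMARK 2.2. It matters that (2.1) uses $dx$ in place of $F_n(dx)$. Let $F$ be centrally symmetric and $\beta^d=o(n)$. The mean of the observations with weights $W_\beta(X_i,F)$ averages about $n\beta^{-d}$ points spread over a distance $1/\beta$, so its error has order $(\beta^{d-2}/n)^{1/2}$. For $d\ge3$ this is not $O(n^{-1/2})$, even though the true depth is used.

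REMARK 2.3. The projection outlyingness is convex in $x$. If $\theta_n$ minimizes $\Omega_n=\Omega(\cdot,F_n)$, then $\Omega_n(x)-\Omega_n(\theta_n)\le(x-\theta_n)'\nabla\Omega_n(x)$. Integration by parts and Jensen's inequality give

$$\Omega_n(L_\beta(F_n))\le\min\Omega_n+d/\beta$$

for every sample whose directional scales are positive. Hence $L_\beta$ and $T_\beta$ stay bounded as long as $\mu$, $\sigma$ and $1/\sigma$ do so over all directions. With the scale $\mathrm{MAD}_d$ of Zuo, Cui and He (2004), the replacement breakdown point at samples in general position is thus at least $\lfloor(n-d+1)/2\rfloor/n$. Our proofs cover this scale, since it changes the defining quantile level by $O(1/n)$.

**3. Estimating the median without symmetry.** To center at $\theta$ we need to know how the depth behaves near its maximum.

3.1. *Regular distributions.* We call $F$ *regular* if:

(C1) $\Omega(\theta,F)>0$, and $g(\theta,\cdot,F)$ has finitely many maximizers $u_1,\dots,u_k$;

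(C2) its Hessian $H_j$ on $S$ at each $u_j$ is negative definite;

(C3) the $u_j$ span a space $E$ of dimension $k-1$, and some combination of them with strictly positive coefficients is 0.

These are the usual nondegeneracy conditions of semi-infinite programming [Hettich and Kortanek (1993)]. Since $g$ is odd in $u$, no two $u_j$ are antipodal, so $3\le k\le d+1$. Let $\Pi$ be the orthogonal projection on $E$. For an $s$-smooth $f_0$, define

$$\mathcal N_s(f_0,\delta)=\{\text{densities }f:\ \|f-f_0\|_{(s)}\le\delta,\ f\ge f_0/2\}.$$

By Lemma A.3, regularity of $f_0$ extends to this neighborhood for small $\delta$. For the half-space depth it is also typical.

PROPOSITION 3.1. *For the half-space depth and $s\ge2$, every $s$-smooth density that is not half-space symmetric is a $\|\cdot\|_{(s)}$-limit of regular densities.*

EXAMPLE 3.1. Let $e_1,e_2,e_3$ be coplanar unit vectors at angles of $120^\circ$, and let $F=\frac13\sum_jN(\varepsilon e_j,I)$. For either depth, $g(0,u,F)$ is smooth in $(\varepsilon,u)$. A Taylor expansion shows that $\varepsilon^{-3}g(0,\cdot,F)$ converges in $C^2(S)$, as $\varepsilon\downarrow0$, to a positive multiple of $\sum_j(u'e_j)^3$. This function is maximal exactly at $e_1,e_2,e_3$, with negative definite Hessians. For small $\varepsilon$ there is thus one maximizer near each $e_j$, and by the symmetries of $F$ it equals $e_j$. So $\theta=0$ by Lemma A.1, and $F$ is regular with $k=3$. In particular, $k\le d$ whenever $d\ge3$.

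3.2. *Asymptotic normality and confidence regions.* The estimator fluctuates on different scales along $E$ and $E^\perp$.

THEOREM 3.1. *Let $F$ be regular with an $s$-smooth density, $s\ge2$, and let $m=\lceil s/2\rceil$. Assume* (A2) *and $\beta=o(n^{2/5})$.*

1. *For large $n$, $\Sigma_\beta$ lies between two fixed positive multiples of $\Pi+\beta^{1/2}(I-\Pi)$, and*
$$\sqrt n\,\Sigma_\beta^{-1/2}\big(T_\beta(F_n)-T_\beta(F)\big)\xrightarrow{d}N(0,I).$$
2. *We have $T_\beta(F)-\theta=O(\beta^{-s/2})$. Hence* (2.3) *holds if $s\ge3$ and $\beta/n^{1/s}\to\infty$.*

Inference requires no knowledge of $k$, $E$ or $\Sigma_\beta$. Fix $J>d$ and form $J$ disjoint blocks of $\lfloor n/J\rfloor$ observations. Compute $2L_{2\beta}-L_\beta$ in each block with $\beta=n^{3/8}$. Let $\bar T$ and $\hat V$ be the sample mean and covariance matrix of the $J$ results, and let $q_\alpha$ be the upper $\alpha$ point of the $F_{d,J-d}$ distribution.

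COROLLARY 3.1. *If $F$ has a 3-smooth density and is regular or half-space symmetric, then*

$$P\Big(\frac{J(J-d)}{d(J-1)}(\bar T-\theta)'\hat V^{-1}(\bar T-\theta)\le q_\alpha\Big)\to1-\alpha.$$

Indeed, (2.3) holds in each block with the same normalizing matrix, and Hotelling's statistic is invariant under that normalization. The ellipsoid has diameter $O_p(n^{-1/2})$ under symmetry or when $k=d+1$, and $O_p(n^{-13/32})$ when $k\le d$.

3.3. *The optimal rate.* When $k\le d$, the loss of the $\sqrt n$ rate cannot be avoided.

THEOREM 3.2. *Let $f_0$ be $s$-smooth, $s\ge2$, and regular with $k\le d$. Put $\rho_n=n^{-s/(2s+1)}$. For every sufficiently small $\delta>0$:*

1. *There is $c>0$ such that, with the infimum taken over all estimators,*
$$\liminf_n\ \inf_{\hat\theta}\ \sup_{f\in\mathcal N_s(f_0,\delta)}P\big(|\hat\theta-\theta(F)|\ge c\rho_n\big)\ge\tfrac14.$$
2. *With $m=\lceil s/2\rceil$ and $\beta=n^{2/(2s+1)}$, we have $T_\beta(F_n)-\theta(F)=O_p(\rho_n)$ uniformly over $\mathcal N_s(f_0,\delta)$.*

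The position of $\theta$ along $E^\perp$ depends on first moments of $f$ over the hyperplanes $\{u_j'y=t_l\}$. Estimating them is a one-dimensional smoothing problem. Although (2.1) uses the unsmoothed sample depth, its influence function near these hyperplanes resembles a normal kernel with bandwidth of order $\beta^{-1/2}$; see (A.9). Extrapolation turns this into a kernel of higher order.

For $s=2$, the plain weighted mean $L_\beta$ is rate optimal, with error $O_p(n^{-2/5})$. An argument of the Kim–Pollard type supplies the comparison with the deepest point.

PROPOSITION 3.2. *For samples from $f_0$ as in Theorem 3.2, no minimizer $\theta_n$ of $\Omega(\cdot,F_n)$ satisfies $\theta_n-\theta=o_p(n^{-1/3})$.*

**4. Concluding remarks.** The preference for averaging expressed by Zuo, Cui and He (2004) extends to the estimation of the median itself, provided that one averages over space. At elliptical models averaging removes an independent noise term. At regular distributions with $k\le d$ it improves the rate to the minimax one.

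Some questions are not settled here. For a density that is neither regular nor half-space symmetric, we prove normality only about $T_\beta(F)$, which tends to $\theta$. The coverage in Corollary 3.1 is pointwise in $F$. Proposition 3.1 is proved only for the half-space depth. The optimal $\beta$ depends on $s$, and we have not studied its data-driven choice or the cost of computing (2.1).

## APPENDIX

Below, $c$ and $C$ are positive constants. They and all order symbols are uniform over the class of densities in question. We write $g,\Omega$ for the population functions and $g_n,\Omega_n$ for the sample functions. Put $\Omega^*=\min\Omega$ and $\eta=(\log n/n)^{1/2}$.

The class $\mathcal F_s$ is tight. For the projection depth this gives $\Omega(x)\ge c|x|-C$ and $\Omega^*\le C$. For the half-space depth, $HD\to0$ uniformly at infinity, while $\max HD\ge1/(d+1)$ [Donoho and Gasko (1992)]. We may therefore fix a closed ball $B$ about 0 such that, outside $B/2$, we have $\Omega\ge\Omega^*+c$ and, in the half-space case, $HD<1/(4d+4)$.

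LEMMA A.1. *Let $f\in\mathcal F_s$, $s\ge1$, and restrict $x,t,\tilde t$ to bounded sets.*

1. *The function $g$ is $C^{s+1}$ with bounded derivatives, and $\nabla_xg=\lambda(x,u)u$ with $c\le\lambda\le C$. The $a_l$ and $t_l$ are bounded and Lipschitz. The map $f\mapsto g$ is continuous from $\|\cdot\|_{(1)}$ to $C^2$. Also,*
$$F\big(\{u'y\le t\}\,\triangle\,\{\tilde u'y\le\tilde t\}\big)\le C(|u-\tilde u|+|t-\tilde t|).\tag{A.1}$$
2. *A point $x$ is a median if and only if 0 lies in the convex hull of the maximizers of $g(x,\cdot)$. The median is unique, and*
$$\Omega(x)\ge\Omega^*+c|x-\theta|^2,\qquad x\in B.\tag{A.2}$$

PROOF. After a rotation, the half-spaces near a given one are $\{y_2\le\alpha_0+\alpha_1'y_1\}$, where $y=(y_1,y_2)\in\mathbb R^{d-1}\times\mathbb R$. For $1\le j\le s+1$, a $j$th derivative of their probability in $(\alpha_0,\alpha_1)$ is the integral over $y_1$ of $\partial_{y_2}^{j-1}f$ times a monomial of degree at most $j$. The integrand is dominated by $C\|f\|_{(s)}(1+|y_1|)^{-(d-1)-\kappa}$, which is integrable. The same domination with $j=1$ gives (A.1).

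Thus $F_u(t)$ is $C^{s+1}$, linear in $f$, and bounded in $C^{s+1}$ by $C\|f\|_{(s)}$. Moreover $p_u(t)\ge c$, because $f\ge f_{\min}$. Part 1 follows, with $\lambda=p_u(u'x)$ or $\lambda=1/\sigma$. In the projection case we apply the implicit function theorem to

$$F_u(\mu)=\tfrac12,\qquad F_u(\mu+\sigma)-F_u(\mu-\sigma)=\tfrac12.\tag{A.3}$$

The condition in part 2 is the first-order necessary condition for minimizing a maximum of smooth functions. Suppose that it holds at $\theta$. For any $x$, some maximizer $u$ of $g(\theta,\cdot)$ has $u'(x-\theta)\ge0$. Then $g(x,u)\ge g(\theta,u)$, so $\theta$ is a median.

Now let $x\in B$, and let $\tilde u$ be the unit vector along $u+\tau(x-\theta)$, with $\tau>0$ small. Then $\tilde u'(x-\theta)\ge\tau|x-\theta|^2/2$. Since $u$ maximizes a $C^2$ function, $g(\theta,\tilde u)\ge\Omega^*-C\tau^2|x-\theta|^2$. Hence $g(x,\tilde u)\ge\Omega^*+(c\tau-C\tau^2)|x-\theta|^2$, which gives (A.2). □

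At any point where the locally Lipschitz function $\Omega$ is differentiable, each maximizer $u$ satisfies $\nabla\Omega=\lambda u$. So $u(x)$ is unique almost everywhere.

LEMMA A.2. *Let $f\in\mathcal F_1$ and $\xi_n(x,u)=n^{-1}\sum_i\psi(X_i;x,u)$. Uniformly on $B\times S$,*

$$g_n-g=\xi_n+o_p(n^{-2/3}),\qquad\|\xi_n\|_\infty=O_p(n^{-1/2}).$$

*With probability tending to 1, for all $x\in B$ and $u,\tilde u\in S$,*

$$|\xi_n(x,u)-\xi_n(x,\tilde u)|\le C(\eta|u-\tilde u|^{1/2}+\eta^2).$$

PROOF. Half-spaces and their pairwise differences form a VC class. On such a class $\sup|F_n-F|=O_p(n^{-1/2})$. Also, with probability tending to 1, every set $A$ in the class satisfies $|F_n(A)-F(A)|\le C(\eta F(A)^{1/2}+\eta^2)$ [Boucheron, Bousquet and Lugosi (2005), Section 5]. Together with Lemma A.1, these bounds give the claims about $\xi_n$.

Almost surely no hyperplane contains more than $d$ observations. This gives the expansion of $g_n$ for the half-space depth. It also shows that the sample Med and MAD solve the empirical version of (A.3) up to $O(1/n)$. As $p_u\ge c$, they are within $O_p(n^{-1/2})$ of $\mu$ and $\sigma$, uniformly in $u$. Evaluating $F_n-F$ at the population thresholds in place of the sample thresholds therefore costs $O_p(\eta n^{-1/4})=o_p(n^{-2/3})$. Linearizing (A.3), and then $(u'x-\mu)/\sigma$, produces the coefficients $a_l$. □

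PROOF OF THEOREM 2.1. *Localization.* Since $\Omega$ is Lipschitz on $B$, we have $\int_Be^{-\beta\Omega}\ge c\beta^{-d}e^{-\beta\Omega^*}$. On $B$, $\Delta=\Omega_n-\Omega=O_p(n^{-1/2})=o_p(1/\beta)$. With probability tending to 1, the bounds used to choose $B$ also hold for $\Omega_n$, with slightly changed constants.

Thus replacing the weights by $e^{-\beta\Omega}I_B$ and $e^{-\beta\Omega_n}I_B$ changes $L_\beta(F)$, $L_\beta(F_n)$ and $K_\beta$ by $O_p(e^{-c\beta})$. By (A2) this is smaller than any power of $n$, and we make the replacement in all proofs. By (A.2), the set $\{|x-\theta|^2>C_1\log\beta/\beta\}$ has $\pi_\beta$-measure at most $C\beta^{d-cC_1}$. Taking $C_1$ large proves the bound on $r_\beta$.

*Expansion.* Write $E_\pi$ for integration in $x$ under $\pi_\beta$, and $\bar x=L_\beta(F)$. Then

$$L_\beta(F_n)-\bar x=E_\pi[(x-\bar x)e^{-\beta\Delta}]\big/E_\pi[e^{-\beta\Delta}].$$

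By Lemma A.2, $\Delta(x)=\xi_n(x,u(x))+R(x)+o_p(n^{-2/3})$, where

$$R(x)=\sup_u\{g(x,u)+\xi_n(x,u)\}-\Omega(x)-\xi_n(x,u(x))\ge0.$$

Let $\mathcal R_n=L_\beta(F_n)-\bar x-n^{-1}\sum_iK_\beta(X_i)$. Expanding the exponentials gives, for any orthogonal projection $Q$,

$$|Q\mathcal R_n|\le\beta E_\pi\big[|Q(x-\bar x)|R(x)\big]+O_p\big(\beta^2/n+\beta n^{-2/3}\big)E_\pi|Q(x-\bar x)|.\tag{A.4}$$

*The averaged remainder.* Let $0<h\le1$, and let $C_2$ bound the second $x$-derivatives of $g$ within distance 1 of $B$. For a unit vector $e$ put

$$D_e(x)=\Omega(x+he)+\Omega(x-he)-2\Omega(x)+C_2h^2.$$

Bound $\Omega(x+he)$ below by $g(x+he,u)$, and $\Omega(x-he)$ below by $g(x-he,u(x))$. For every $u$, Taylor's formula gives

$$D_e(x)\ge he'\big(\nabla_xg(x,u)-\nabla_xg(x,u(x))\big)-\big(\Omega(x)-g(x,u)\big).$$

In particular $D_e=D_{-e}\ge0$. Let $D$ be the sum of the $D_e$ over the coordinate vectors. Since $|\lambda u-\tilde\lambda\tilde u|\ge(\lambda\tilde\lambda)^{1/2}|u-\tilde u|$, we obtain

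$$\Omega(x)-g(x,u)\ge ch|u-u(x)|-D(x).$$

On the event in Lemma A.2, it follows that

$$R(x)\le\sup_{a\ge0}\,(C\eta a^{1/2}+C\eta^2-cha)+D(x)\le C\eta^2/h+D(x).$$

Let $q(x)=(|x-\theta|+r_\beta)e^{-\beta\Omega(x)}I_B(x)$. Its first factor is at least $|x-\bar x|$ and at least $1/\beta$. The total variation of $q$ is therefore at most $C\beta\int q$, the jump at $\partial B$ being exponentially small. Summation by parts gives

$$\int D_eq=C_2h^2\!\int q-\int\big(\Omega(x+he)-\Omega(x)\big)\big(q(x+he)-q(x)\big)\,dx\le C\beta h^2\!\int q.$$

Hence $E_\pi[|x-\bar x|R]\le Cr_\beta(\eta^2/h+\beta h^2)$. Take $h=(\eta^2/\beta)^{1/3}$. Then (A.4) gives $\mathcal R_n=O_p(r_\beta(\beta\eta)^{4/3})$, which proves part 1.

*Normality.* Let $A_y=C(1+|y|)^{-d-\kappa-2}$, with $C$ large. For $0\le t\le(1+|y|)/2$, Taylor's formula and $f\ge0$ give $0\le f(y)-t|\nabla f(y)|+A_yt^2$. The choice $t=(f(y)/A_y)^{1/2}$ is allowed and yields $|\nabla f|^2/f\le4A_y$. So the Fisher information is bounded.

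The divergence theorem gives $\int\psi(y;x,u)\nabla f(y)\,dy=\sum_la_lp_u(t_l)u=\nabla_xg(x,u)$. Integrating by parts in $x$, we get

$$\int K_\beta(y)\nabla f(y)'\,dy=-\beta E_\pi[(x-\bar x)\nabla\Omega(x)']=-I+o(1).$$

The same limit holds for $K_\beta^*$, so $\Sigma_\beta\ge cI$ by the Cauchy–Schwarz inequality. Also $EK^*_\beta(X)=0$ and $|K_\beta^*|\le C\beta=o(\sqrt n)$. By Lindeberg's theorem, along any sequence of densities in $\mathcal F_2$,

$$n^{-1/2}\Sigma_\beta^{-1/2}\sum_iK^*_\beta(X_i)\xrightarrow{d}N(0,I).\tag{A.5}$$

This uses only (A1) and (A2). Finally,

$$\sqrt n\,r_\beta(\beta\eta)^{4/3}\le C\beta^{5/6}n^{-1/6}(\log n)^{7/6},$$

which tends to 0 under the condition of part 2. Apply part 1 to $\beta,2\beta,\dots,m\beta$. □

PROOF OF THEOREM 2.2. Here $g(\theta,\cdot)=0$, so $c|z|\le\Omega(\theta+z)\le C|z|$ on $B$. Hence $r_\beta\le C/\beta$ and $K_\beta$ is bounded. By Theorem 2.1, $\mathcal R_n=O_p(\beta^{1/3}\eta^{4/3})=o_p(n^{-1/2})$.

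Under central symmetry $L_\beta(F)=\theta$. In general, $\Omega(\theta+z)=\sup_u\lambda(\theta,u)u'z+O(|z|^2)$. The supremum is even in $z$ because $g$ is odd in $u$. Pairing $z$ with $-z$ gives

$$|L_\beta(F)-\theta|\le C\beta^d\int\beta|z|^3e^{-c\beta|z|}\,dz=O(\beta^{-2}).$$

This is $o(n^{-1/2})$ if $\beta/n^{1/4}\to\infty$. Now (2.3) follows from (A.5) and $\Sigma_\beta\ge cI$.

In the spherical case, $u(x)=x/|x|$ is uniform and independent of $|x|$ under $\pi_\beta$. With $\lambda=\lambda(0,u)$, we have $\beta E_\pi|x|\to d/\lambda$. If $u'y\ne0$, then $\psi(y;x,u)\to-\lambda\operatorname{sign}(u'y)/(2p_u(0))$ as $x\to0$. Thus $K_\beta(y)$ converges boundedly to $d\gamma_d\,y/(2p_u(0)|y|)$, which has the stated covariance. □

PROOF OF PROPOSITION 3.1. Choose a minimal set $u_1,\dots,u_k$ of maximizers of $g(\theta,\cdot)$ whose convex hull contains 0. It satisfies (C3). The closed set $\{g(\theta,\cdot)\ge\Omega^*/2\}$ contains no antipodal pair, so some smooth odd function $\chi$ on $S$ equals $\prod_j|u-u_j|^2$ there.

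The hemispherical transform maps the smooth odd functions on $S$ onto themselves [Rubin (1999)]. So there is a smooth odd $b$ with $\int_{\{u'\omega<0\}}b(\omega)\,d\omega=-\chi(u)$. Take $\zeta\in C_c^\infty(0,\infty)$ with $\int\zeta(r)r^{d-1}dr=1$, and add $\varepsilon\zeta(r)b(\omega)$ to $f(\theta+r\omega)$. For small $\varepsilon>0$ the result is a positive density, and $g(\theta,\cdot)$ becomes $g(\theta,\cdot)-\varepsilon\chi$. Its maximizers are exactly the $u_j$, with negative definite Hessians. By Lemma A.1, $\theta$ is still the median. □

LEMMA A.3. *Let $f_0$ be $s$-smooth and regular, $s\ge1$. For small $\delta$, every $f\in\mathcal N_s(f_0,\delta)$ is regular with the same $k$. Its median, its directions $u_j$ and the normalized coefficients in* (C3) *tend to those of $f_0$ as $\delta\to0$. On a ball $U$ of fixed radius about $\theta$, there are $C^s$ maps $u_j(x)$ and $C^{s+1}$ functions $\phi_j(x)=g(x,u_j(x))$ such that*

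$$g(x,u)\le\max_j\{\phi_j(x)-c|u-u_j(x)|^2\}.\tag{A.6}$$

*The variables $v=(\phi_j(x)-\phi_k(x))_{j<k}$ and $z=(I-\Pi)(x-\theta)$ are $C^{s+1}$ coordinates on $U$, and*

$$\Omega-\Omega^*=\Lambda(v)+\Phi(v,z)\ge c(|v|+|z|^2).\tag{A.7}$$

*Here $\Lambda$ is positively homogeneous with $\Lambda(v)\ge c|v|$. The function $\Phi$ is $C^{s+1}$ and vanishes with its gradient at 0, and $A=\partial_z^2\Phi(0)$ is positive definite. All derivative bounds are uniform.*

PROOF. Consider $f_0$ first. By (C2) and the implicit function theorem, the local maximizers $u_j(x)$ exist and are $C^s$. Then $\nabla\phi_j(x)=\nabla_xg(x,u_j(x))$ is $C^s$. Strong concavity near each $u_j$ and compactness elsewhere give (A.6), so $\Omega=\max_j\phi_j$ on $U$.

By (C3), the vectors $q_j=\nabla\phi_j(\theta)$ are affinely independent, and $\sum\omega_jq_j=0$ for some positive $\omega_j$ with sum 1. The $q_j-q_k$ form a basis of $E$, so $(v,z)$ are coordinates. Put $\bar\phi=\sum\omega_j\phi_j$, $\Phi=\bar\phi-\Omega^*$ and $\Lambda=\max_j(\phi_j-\bar\phi)$. Then $\Lambda$ is a homogeneous function of $v$, positive for $v\ne0$. Applying (A.2) on $\{v=0\}$ shows that $A$ is positive definite. Combining (A.2) with $\Omega-\Omega^*\ge c|v|-C|x-\theta|^2$ gives (A.7).

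Now consider the equations

$$\phi_j(x)=t\quad(j\le k),\qquad\sum\omega_j\nabla\phi_j(x)=0,\qquad\sum\omega_j=1$$

in $(x,t,\omega)$. Let $(\dot x,\dot t,\dot\omega)$ be in the kernel of their Jacobian at the solution. The first equations give $\dot t=0$ and $\dot x\in E^\perp$. The second gives $\dot x'A\dot x=0$, so $\dot x=0$. Affine independence then gives $\dot\omega=0$.

By Lemma A.1, the $\phi_j$ depend continuously on $f$ in $C^2$. So for $f$ near $f_0$ there is a nearby solution with $\omega_j>0$, and by Lemma A.1 its $x$ is the median. Such $f$ are regular, and the preceding bounds hold for them with common constants. □

LEMMA A.4. *Let $s\ge2$ in Lemma A.3, assume* (A2), *and put $\epsilon_n=\eta^{4/3}+\beta/n$. Uniformly over $\mathcal N_s(f_0,\delta)$:*

1. *$L_\beta(F)-\theta=\sum_{1\le i<s/2}b_i\beta^{-i}+O(\beta^{-s/2})$, where the $b_i$ are bounded and do not depend on $\beta$;*
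2. *$|\Pi K_\beta|\le C$ and $E|K_\beta(X)|^2\le C\beta^{1/2}$;*
3. *$\Pi\mathcal R_n=O_p(\epsilon_n)$ and $\mathcal R_n=O_p(\beta^{1/2}\epsilon_n)$.*

PROOF. By (A.2), $B\setminus U$ contributes only exponentially small terms. Put $h=\beta^{-1/2}$, $v=h^2V$, $z=hZ$ and $Y=1+|V|+|Z|^2$.

A monomial $v^\alpha z^\gamma$ becomes $h^{2|\alpha|+|\gamma|}V^\alpha Z^\gamma$. Hence in any Taylor expansion the coefficient of $h^i$ has the parity of $i$ as a function of $Z$. In particular,

$$a:=\beta\Phi-\tfrac12Z'AZ=\sum_{i=1}^{s-2}h^iP_i(V,Z)+O(h^{s-1}Y^C),$$

with polynomials $P_i$ of this parity. The Jacobian $\mathcal J$ of $(v,z)\mapsto x$ is $C^s$. It has such an expansion with a positive constant term, and $(x-\theta)\mathcal J$ has one with powers $h,\dots,h^{s-1}$ and error $O(h^sY^C)$.

Expand $e^{-a}$ through order $s-2$. The error is at most $|a|^{s-1}\max(1,e^{-a})$. Both $e^{-\Lambda(V)-Z'AZ/2}$ and its product with $e^{-a}$ are at most $Ce^{-cY}$, by (A.7). We may therefore integrate term by term and extend the integrals to all $(V,Z)$. The odd powers of $h$ vanish. Dividing the numerator of $L_\beta(F)-\theta$ by its denominator proves part 1.

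The same expansion shows that the density of $(V,Z)$ under $\pi_\beta$ is at most $Ce^{-cY}$. It is within $Che^{-cY}$ of the density $\pi_0\propto e^{-\Lambda(V)-Z'AZ/2}$, under which $V$ and $Z\sim N(0,A^{-1})$ are independent. Since $|\Pi(x-\theta)|\le C(|v|+|z|^2)$ and $\bar x-\theta=O(h^2)$,

$$x-\bar x=hZ+O(h^2Y),\qquad\Pi Z=0.\tag{A.8}$$

This gives $|\Pi K_\beta|\le C$.

The index $j(x)$ of the largest $\phi_j(x)$ depends on $V$ only. Hence $E_\pi[(x-\bar x)I\{j(x)=j\}]=O(h^2)$. By (A.1), $\psi(\cdot\,;x,u_j(x))$ is within $C|x-\theta|^{1/2}$ of $\psi(\cdot\,;\theta,u_j)$ in $L^2(F)$. Minkowski's inequality now bounds the $L^2(F)$ norm of $K_\beta$ by $C\beta(h^2+h^{3/2})\le C\beta^{1/4}$. This proves part 2.

By (A.6) and Lemma A.2, with probability tending to 1,

$$\sup_u\{g(x,u)+\xi_n(x,u)\}\le\max_j\{\phi_j(x)+\xi_n(x,u_j(x))\}+C\eta^{4/3}.$$

With $V_k=0$, it follows that

$$R(x)\le C\eta^{4/3}+2\|\xi_n\|_\infty\,I\Big\{\min_{i\ne j}|V_i-V_j|\le2\beta\|\xi_n\|_\infty\Big\}.$$

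The density bound gives $E_\pi[YR]\le C(\eta^{4/3}+\beta\|\xi_n\|_\infty^2)=O_p(\epsilon_n)$. Part 3 follows from (A.4) and (A.8). □

PROOF OF THEOREM 3.1. The bias bound follows from (2.2) and Lemma A.4, which also gives the upper bound on $\Sigma_\beta$. We already have $\Sigma_\beta\ge cI$, so for the lower bound suppose that $k\le d$.

Take $l=0$ for the half-space depth and $l=+$ for the projection depth. Then $a_l=a_l(\theta,u_1)\ne0$, by (C1). The hyperplane $H=\{u_1'y=t_l(\theta,u_1)\}$ differs from all the other hyperplanes $\{u_j'y=t_{l'}(\theta,u_j)\}$. Let $y_0\in H$ lie on none of them, and put $y=y_0+h\tau u_1$. For fixed $(V,Z)$,

$$u_1(x)'y-t_l(x,u_1(x))=h\big(\tau+b(y_0)'Z\big)+o(h).$$

Here $b(y_0)\in E^\perp$, and $b(y_0)'Z$ is $(Du_1(\theta)Z)'y_0$ plus a term free of $y_0$. Differentiating $\nabla_ug(x,u_1(x))=0$ gives $Du_1(\theta)Z=-\lambda H_1^{-1}Z$ for $Z\in E^\perp$. This map is injective, so $b$ is an affine map of $H$ onto $E^\perp$.

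Suppose that $b=b(y_0)\ne0$. For almost every $(V,Z)$, the function $\psi(y;x,u(x))$ converges to $a_lI\{j(x)=1\}I\{\tau+b'Z\le0\}$ plus a function of $V$ alone. Let $e\in E^\perp$ be a unit vector, let $\varpi=\pi_0\{j(x)=1\}>0$, and let $\nu=b'A^{-1}b$. By (A.8) and dominated convergence,

$$h\,e'K_\beta(y)\to-a_l\varpi\,E\big[e'Z\,I\{\tau+b'Z\le0\}\big]=a_l\varpi\,(e'A^{-1}b)\,\varphi_\nu(\tau),$$

where $\varphi_\nu$ is the $N(0,\nu)$ density. Applying this to each $i\beta$ gives

$$h\,e'K_\beta^*(y_0+h\tau u_1)\to a_l\varpi\,(e'A^{-1}b)\sum_iw_i\varphi_{\nu/i}(\tau).\tag{A.9}$$

The last sum has integral 1, and $e'A^{-1}b(y_0)\ne0$ for almost every $y_0$. Since $dy=h\,d\tau\,dy_0$ and $f>0$, Fatou's lemma gives $\liminf h\,e'\Sigma_\beta e>0$. The argument also applies to convergent sequences of unit vectors, so the bound is uniform in $e$.

Since $\Pi K^*_\beta$ is bounded, every vector $e$ satisfies

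$$(e'\Sigma_\beta e)^{1/2}\ge\max\big\{c|e|,\ c\beta^{1/4}|(I-\Pi)e|-C|\Pi e|\big\}.$$

This proves the lower bound on $\Sigma_\beta$. Consequently, for each of the $m$ remainders,

$$\sqrt n\,|\Sigma_\beta^{-1/2}\mathcal R_n|\le C\sqrt n\,\big(|\Pi\mathcal R_n|+\beta^{-1/4}|\mathcal R_n|\big)=O_p(\sqrt n\,\beta^{1/4}\epsilon_n).$$

This is $o_p(1)$ when $\beta=o(n^{2/5})$, and (A.5) completes the proof. □

LEMMA A.5. *Let $f_0$ be $s$-smooth, $s\ge1$, and regular with $k\le d$. For all small $\varepsilon,h>0$ there is a density $f_h\in\mathcal N_s(f_0,C\varepsilon)$, with median $\theta_h$, such that*

$$\int(f_h-f_0)^2/f_0\le C\varepsilon^2h^{2s+1},\qquad|\theta_h-\theta|\ge c\varepsilon h^s.$$

PROOF. Take $l$ and $H=\{u_1'y=t\}$ as in the preceding proof. Choose a closed ball in $H$ that meets none of the other hyperplanes. Let $\chi$ be a smooth function on $H$, supported in this ball, with $\int\chi=0$. The vector $\int y_0\chi(y_0)\,dy_0\in u_1^\perp$ can be prescribed freely. With $\zeta\in C_c^\infty(\mathbb R)$ and $\zeta(0)=1$, set

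$$f_h(y_0+ru_1)=f_0(y_0+ru_1)+\varepsilon h^s\zeta(r/h)\chi(y_0),\qquad y_0\in H.$$

The norm and chi-square bounds are immediate.

Let $\Gamma(u,t)$ be the change in $F_u(t)$. For small $h$ it vanishes near the parameters of the other hyperplanes, because the perturbation has integral 0 and lies on one side of each. Also $\Gamma(u_1,\cdot)=0$ and $\nabla_u\Gamma(u_1,t)=-\varepsilon h^s\int y_0\chi$. Therefore the perturbed function $g_h$ satisfies

$$\nabla_ug_h(\theta,u_1)=a_l\nabla_u\Gamma(u_1,t),\qquad\nabla_ug_h(\theta,u_j)=0\quad(j\ge2).$$

For the projection depth this follows by differentiating (A.3). Fix a unit vector $e\in E^\perp$, and choose $\chi$ so that $-H_1^{-1}\nabla_ug_h(\theta,u_1)=\varepsilon h^se$.

By Lemma A.3, $f_h$ is regular, with directions $u_j^h$ that satisfy $\nabla_ug_h(\theta_h,u_j^h)=0$. Apply the mean value theorem to these equations and use the $C^2$ continuity in Lemma A.1. With $\vartheta=|\theta_h-\theta|$,

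$$u_1^h-u_1=\varepsilon h^s(e+o(1))+O(\vartheta),\qquad u_j^h-u_j=O(\vartheta)\quad(j\ge2),$$

where $o(1)\to0$ as $\varepsilon\to0$, uniformly in $h$. Some combination of the $u_j^h$, with coefficients between $c$ and $C$, is 0. Taking its inner product with $e$ gives $\varepsilon h^s\le C\vartheta$. □

PROOF OF THEOREM 3.2. Apply Lemma A.5 with $h=n^{-1/(2s+1)}$ and a small fixed $\varepsilon$. Then $f_h\in\mathcal N_s(f_0,\delta)$. The laws of the sample under $f_0$ and $f_h$ are within $\frac12$ in total variation, while the medians are at least $c\varepsilon\rho_n$ apart. Under one of the two laws, any estimator therefore errs by at least half that distance with probability at least $\frac14$. This proves part 1.

By Lemma A.4, uniformly over $\mathcal N_s(f_0,\delta)$,

$$T_\beta(F_n)-\theta=O_p\big(\beta^{-s/2}+\beta^{1/4}n^{-1/2}+\beta^{1/2}\epsilon_n\big).$$

For $\beta=n^{2/(2s+1)}$ the first two terms equal $\rho_n$. The third is $O(\beta^{1/4}n^{-1/2})$, because $\beta\le n^{2/5}$. □

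PROOF OF PROPOSITION 3.2. We first show that $\theta_n-\theta(F)=O_p(n^{-1/3})$ uniformly over $\mathcal N_1(f_0,\delta)$. By (A.2) and Lemma A.2, $\theta_n\in U$ with probability tending to 1.

The half-spaces with parameters within $r$ of a given one differ from it only inside a wedge of probability $O(r)$. Put $\xi_j=\xi_n(\theta,u_j)$. The maximal inequality for VC classes with an envelope [van der Vaart and Wellner (1996), Theorem 2.14.1] gives

$$E\sup_{|x-\theta|+|u-u_j|\le r}|\xi_n(x,u)-\xi_j|\le C(r/n)^{1/2}.$$

Markov's inequality on dyadic shells then yields, for each $\tau>0$ and uniformly on $U\times S$,

$$|\xi_n(x,u)-\xi_j|\le\tau\big(|x-\theta|^2+|u-u_j|^2\big)+O_p(n^{-2/3}).$$

For small $\tau$, (A.6) shows that $\Omega_n(x)$ is within $C\tau|x-\theta|^2+O_p(n^{-2/3})$ of

$$\max_j(\phi_j(x)+\xi_j)=\Omega^*+\sum_j\omega_j\xi_j+\Lambda(v-v_n)+\Phi(v,z),$$

where $v_n=(\xi_k-\xi_j)_{j<k}=O_p(n^{-1/2})$. We have $\Phi\ge c|z|^2-C|v|^2$. So if $U$ is small, the last two terms sum to at least $c|x-\theta|^2-C|v_n|^2$. At $(v_n,0)$ they sum to $O(|v_n|^2)$. Comparing $\theta_n$ with that point proves the uniform bound.

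Now apply Lemma A.5 with $s=1$, a small fixed $\varepsilon$, and $h=C_3n^{-1/3}$. For each $C_3$ the sample laws under $f_h$ are contiguous to those under $f_0$, since their chi-square distances are bounded. If $\theta_n-\theta=o_p(n^{-1/3})$ under $f_0$, the same holds under $f_h$. Then $|\theta_n-\theta_h|\ge c\varepsilon C_3n^{-1/3}/2$ with $f_h$-probability tending to 1. For large $C_3$ this contradicts the uniform bound. □

## REFERENCES

BAI, Z. D. and HE, X. (1999). Asymptotic distributions of the maximal depth estimators for regression and multivariate location. *Ann. Statist.* **27** 1616–1637.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

CHERNOZHUKOV, V. and HONG, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* **115** 293–346.

CHOLAQUIDIS, A., FRAIMAN, R., MORENO, L. and PERERA, G. (2025). Depth based trimmed means. arXiv:2505.03523.

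DONOHO, D. L. (1982). Breakdown properties of multivariate location estimators. Qualifying paper, Harvard Univ.

DONOHO, D. L. and GASKO, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

HETTICH, R. and KORTANEK, K. O. (1993). Semi-infinite programming: Theory, methods, and applications. *SIAM Rev.* **35** 380–429.

HOROWITZ, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* **60** 505–531.

HOROWITZ, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* **9** 1–18.

JUN, S. J., PINKSE, J. and WAN, Y. (2015). Classical Laplace estimation for $\sqrt[3]{n}$-consistent estimators: Improved convergence rates and rate-adaptive inference. *J. Econometrics* **187** 201–216.

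KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

MASSÉ, J.-C. (2002). Asymptotics for the Tukey median. *J. Multivariate Anal.* **81** 286–300.

MASSÉ, J.-C. (2009). Multivariate trimmed means based on the Tukey depth. *J. Statist. Plann. Inference* **139** 366–384.

MINSKER, S. and SHEN, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.

NOLAN, D. (1999). On min–max majority and deepest points. *Statist. Probab. Lett.* **43** 325–333.

RUBIN, B. (1999). Inversion and characterization of the hemispherical transform. *J. Anal. Math.* **77** 105–128.

SCHUCANY, W. R. and SOMMERS, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* **72** 420–423.

STAHEL, W. A. (1981). Robust estimation: Infinitesimal optimality and covariance matrix estimators. Ph.D. thesis, ETH Zurich (in German).

TUKEY, J. W. (1975). Mathematics and the picturing of data. In *Proc. International Congress of Mathematicians* **2** 523–531.

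TYLER, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Ann. Statist.* **22** 1024–1044.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

ZUO, Y. (2003). Projection-based depth functions and associated medians. *Ann. Statist.* **31** 1460–1490.

ZUO, Y. (2006). Multidimensional trimming based on projection depth. *Ann. Statist.* **34** 2211–2251.

ZUO, Y., CUI, H. and HE, X. (2004). On the Stahel–Donoho estimator and depth-weighted means of multivariate data. *Ann. Statist.* **32** 167–188.
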